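\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}
\title{Order-Optimal Multi-Access Coded Caching with Secure Delivery for Every Access Degree and All $N\geq K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network with $N$ files, $K$ users and $K$ caches of size $M$, in which each user reads $L<K$ cyclically consecutive caches and the broadcast must be independent of the files. Namboodiri and Rajan gave a scheme within a factor of $6$ of the optimum, assuming $L\geq K/2$, $N\geq 2K$ and uncoded placement of the files. We improve their memory-rate trade-off and prove a converse for arbitrary schemes. For every $L$, every $N\geq K$ and every feasible $M$, the two are within a factor of $20$. The factor is $2+3K/N$ when $N\geq 2K$, and $8$ when $N<K$ and $M\geq2$. The trade-off is determined exactly for large caches. When $N$ and $L$ are both close to $K$, security raises the optimal rate by an unbounded factor, and the scheme codes keys and files together. For $N=K$ and $M=1$ this lowers the rate from $K$ to $(1+o(1))(K-L)$ as $L/K\to1$, which is asymptotically optimal.
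\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, a server fills caches before the demands are known and later serves many users with one coded broadcast. The basic question is how the broadcast rate $R$ depends on the cache size $M$, for $N$ files and $K$ users.

In the multi-access network of \cite{HKD}, each user reads $L$ consecutive caches on a cycle. Without security constraints, \cite{HKD} found the optimal rate up to a factor linear in $L$, and \cite{NaR2} sharpened the converse. Under uncoded placement, a factor of $2$ was proved for $L\geq K/2$ in \cite{ReK}. Wan, Wei, Cheng and Caire \cite{WWCC} recently extended this factor to all $L$, again under uncoded placement. Their interference alignment scheme has rate $\frac{(K-tL)(K-tL+t)}{K(t+1)}$ at $M=tN/K$, for integers $t\leq K/L$.

Secure delivery asks that a wiretapper on the broadcast link learn nothing about the files. It was introduced for $L=1$ in \cite{STC}. For that case, \cite{YaT} proves gaps between $4.02$ and $6.03$ when $N\geq K\geq3$, and a gap of $8$ when $N<K$ and $M\geq2$. Namboodiri and Rajan \cite{NaR} posed the problem for general $L$. They encrypt the transmissions of an insecure scheme with separately stored keys. For $L\geq K/2$ and uncoded file placement, they prove a gap of $6$ if $N\geq2K$ and $4$ if $N\geq3K$. A different requirement, that users learn nothing about files they did not request, is studied on the same network in \cite{FLLK}.

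The gap in \cite{NaR} comes from a comparison with the best insecure rate. Such a comparison cannot cover all $N\geq K$. At $N=K$ and $M=1$, the insecure rate is at most $\frac{(K-L)(K-L+1)}{2K}$ by \cite{WWCC}, whereas we show that a secure scheme needs rate at least $K-L$. Our contributions are the following.
\begin{itemize}
\item We give a secure scheme whose trade-off is nowhere above that of \cite{NaR}. One of its corner points comes from a placement in which the same cached symbols serve as data and as keys (Theorem \ref{thm:ach}).
\item We prove a converse for arbitrary secure schemes. It shows that a small rate forces the caches to be redundant once the broadcast is known (Theorem \ref{thm:conv}).
\item We show that the scheme is within a factor of $20$ of the optimum for all $L$ whenever $N\geq K$ or $M\geq2$. The factor tends to $2$ as $N/K$ grows, and the scheme is exactly optimal for large caches (Theorem \ref{thm:gap}).
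\item We show that the remaining range $N<K$, $M<2$ behaves differently. For $L=2$ and $2^N\mid K$, the least feasible memory is exactly $1-2^{-N}$ (Proposition \ref{prop:min}).
\end{itemize}

Several ingredients come from earlier work. Case 2 of our scheme is a polynomial version of the alignment in \cite{WWCC}, and has their rate at their memory points. We extend it to intermediate points with a window encoder of the type in \cite{FLLK}, and secure it with key shares in the style of \cite{Blu}. Case 3 uses coset coding \cite{OzW}, which \cite{FLLK} also uses, for another purpose. The converse draws on the successive decoding argument of \cite{YMA}, the sliding-window inequality of \cite{HKD}, and the use of the security condition in \cite{STC}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. User and cache indices are taken modulo $K$, and
\[ D=K-L \]
is the number of caches that a user does not read. Sizes and entropies are measured in files. In the constructions, files are vectors over $\F_q$, where $q$ is a sufficiently large power of $2$, and they are long enough for all the stated subdivisions.

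\section{Preliminaries}
\subsection{Window Encoders}
Throughout, user $k$ reads caches $k,\dots,k+L-1$. An explicit encoder for the next lemma is given in \cite[Theorem 1]{FLLK} for fields of characteristic above $K$. We include a proof that works over any large field.

\begin{lem}\label{lem:window}
Let $L\leq\ell<K$, and let $Y_1,\dots,Y_K$ each have size $\sigma$. There is a placement of size $\sigma\ell/L$ per cache from which each user $k$ recovers $Y_k,\dots,Y_{k+\ell-1}$.
\end{lem}
\begin{IEEEproof}
Cut each $Y_j$ into $L$ pieces. Cache $j$ stores $\ell$ linear combinations of the pieces of $Y_j,\dots,Y_{j+\ell-L}$. User $k$ then has $\ell L$ equations in the $\ell L$ pieces it wants. List these pieces in order, and consider the choice in which cache $k+i$ stores those numbered $i\ell+1,\dots,(i+1)\ell$, for $0\leq i<L$. This choice is allowed, since $iL\leq i\ell$ and $(i+1)\ell\leq(i+1+\ell-L)L$. Hence the determinant of user $k$ is a nonzero polynomial in the coefficients. For large $q$, some choice makes all $K$ determinants nonzero.
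\end{IEEEproof}

\subsection{Tilings and Products of Linear Forms}
Fix $r,t\geq0$ and lengths $\ell_1,\dots,\ell_t\geq1$. A \emph{tiling} of a path with $r+\sum_i\ell_i$ positions partitions it into $r$ single positions, called \emph{holes}, and $t$ intervals, called \emph{arcs}, whose lengths from left to right are $\ell_1,\dots,\ell_t$.

\begin{lem}\label{lem:basis}
Attach to each position $j$ a linear form $\lambda_j$ in $t+1$ variables, so that any $t+1$ or fewer of the forms are linearly independent. Then the products $\prod_{j\text{ a hole}}\lambda_j$, one for each tiling, are a basis of the homogeneous polynomials of degree $r$.
\end{lem}
\begin{IEEEproof}
If $r=0$ or $t=0$, there is one tiling, its product is nonzero, and the space has dimension one. Otherwise we use induction on $r+t$. Let $\lambda$ be the form at the last position. By the case $(r-1,t)$, the tilings that end with a hole give a basis of the multiples of $\lambda$. Modulo $\lambda$, the other forms are forms in $t$ variables, and any $t$ or fewer of them are independent. By the case $(r,t-1)$, the tilings that end with an arc give a basis modulo $\lambda$.
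\end{IEEEproof}

\subsection{Matrices with Prescribed Zeros}
For $\bd=(d_1,\dots,d_K)\in[K]^K$, call a $K\times K$ matrix $C$ \emph{$\bd$-admissible} if $C_{d_k,j}=0$ whenever user $k$ does not read cache $j$. Call an $L\times K$ matrix \emph{MDS} if any $L$ of its columns are independent.

\begin{lem}\label{lem:matrix}
For large $q$ there are $L\times K$ MDS matrices $G$ and $P$ with the following property. For every $\bd\in[K]^K$ there are a $\bd$-admissible matrix $C$ and a set $\mathcal I\subseteq[K]$ such that $GC=P$, $\dim\ker C\leq|\mathcal I|$, and each element of $\mathcal I$ occurs at least $L/D$ times in $\bd$.
\end{lem}
\begin{IEEEproof}
Fix any MDS matrix $G$. For a given $\bd$, each column has at most $D$ prescribed zeros. So $C\mapsto GC$ maps the linear space of admissible matrices onto all $L\times K$ matrices, and a uniform admissible $C$ gives a uniform $GC$. By the Schwartz--Zippel lemma, this $C$ has the largest rank possible for an admissible matrix with probability at least $1-K/q$. Thus at most a fraction $K/q$ of all matrices $P$ have no admissible preimage of largest rank. A union bound over $\bd$ and over the maximal minors of $P$ gives, for large $q$, an MDS matrix $P$ that has such a preimage $C$ for every $\bd$.

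The rank of $C$ is the size of a maximum matching between rows and columns through the free positions. By the defect form of Hall's theorem, $\dim\ker C=|\mathcal I|-|\Gamma(\mathcal I)|$ for some set $\mathcal I$ of rows, where $\Gamma(\mathcal I)$ is the set of columns with a free position in one of these rows. If $C$ is invertible, take $\mathcal I=\emptyset$.

Otherwise $|\Gamma(\mathcal I)|<|\mathcal I|\leq K$, so some column has prescribed zeros in all rows of $\mathcal I$. Hence $|\mathcal I|\leq D$ and $|\Gamma(\mathcal I)|<D$. Each row $n\in\mathcal I$ therefore has more than $L$ prescribed zeros. Each $k$ with $d_k=n$ prescribes only $D$ of them, so $n$ occurs at least $L/D$ times.
\end{IEEEproof}

\section{System Model}
We use the model of \cite{NaR}, with $1\leq L<K$. The server has independent uniform files $\bW=(W_1,\dots,W_N)$ of $F$ bits each, and private randomness. In the \emph{placement phase} it stores $Z_k$, of at most $MF$ bits, in cache $k$. In the \emph{delivery phase} a demand vector $\bd\in[N]^K$ is announced, and the server broadcasts $X^{\bd}$, of at most $RF$ bits. The caches and the broadcast may be arbitrary functions of the files and the randomness. For every $\bd$ and $k$ we require
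\begin{align}
\text{[Decodability]}\qquad & H(W_{d_k}\mid Z_k,\dots,Z_{k+L-1},X^{\bd})=0,\label{dec}\\
\text{[Security]}\qquad & I(X^{\bd};\bW)=0.\label{sec}
\end{align}
A pair $(M,R)$ is \emph{securely achievable} if it is a limit of pairs attained by such schemes. We denote by $R^*(M)$ the least securely achievable rate at memory $M$. This optimum carries no restriction to uncoded placement or to linear codes. For $N\geq K$, secure delivery requires $M\geq1$ \cite[Proposition 1]{NaR}.

\section{Main Results}
We state the achievable trade-off first, then the converse, and then the gap between them.

\begin{thm}\label{thm:ach}
In the $(K,L,N)$ network, the following pairs are securely achievable.
\begin{itemize}
\item $(M,R)=(1,K)$.
\item For each $m\in\{0,1,\dots,D\}$, with $t=\lfloor (K-m)/L\rfloor$, the pair $(M_m,R_m)$ given by
\[
R_m=\frac{m(m+t)}{K(t+1)},\qquad M_m=\frac{N(K-m)}{KL}+\min\Big\{\frac mK,\frac{R_m}{L}\Big\}.
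\]
\item If $N\geq K$ and $L\geq 2K/3$, the pair $\displaystyle (M,R)=\Big(\frac NK,\ \frac{N(K-L)}{2L-K}\Big)$.
\end{itemize}
Convex combinations of these pairs are securely achievable as well.
\end{thm}

The proof is in Section \ref{sec:scheme}. Let $R_s(M)$ be the least rate of a convex combination that uses memory at most $M$. This function is convex and non-increasing.

The intermediate corner points of \cite{NaR} have $m=K-tL$ and rate $m^2/K$. At these values of $m$, Theorem \ref{thm:ach} divides the rate by $\frac{m(t+1)}{m+t}$, which is unbounded. Appendix \ref{app:cmp} checks that the memory is also accounted for, so that $R_s$ is nowhere above the trade-off in \cite[Theorem 1]{NaR}.

\begin{exmp}
For $(K,L,N)=(24,3,96)$, the scheme of \cite{NaR} has the corner point $(21+\frac18,\frac{27}{8})$. Taking $m=9$ gives $(20+\frac7{24},\frac78)$.
\end{exmp}

\begin{thm}\label{thm:conv}
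Let $(M,R)$ be securely achievable, and put $a_s=\min\{K,s+L-1\}$. Then
\begin{equation}\label{convA}
R\geq\sum_{s=1}^{\min\{K,N-1\}}\frac{(N-a_sM)^+}{N-s}.
\end{equation}
If $N\geq K$, then also
\begin{equation}\label{convB}
(N-K)R\geq K(N-KM)+\sum_{i=1}^{D}(i-R)^+.
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:conv}. The last sum in \eqref{convB} has a simple meaning. If the rate is small, the caches of $i$ consecutive users already hold most of $i$ requested files. Once the broadcast lets these files be decoded, part of the next cache is predictable. By security, the broadcast alone says nothing about the files, so the predictable part must be paid for with extra memory.

\begin{thm}\label{thm:gap}
For all $1\leq L<K$ and $1\leq M<N/L$,
\[
\frac{R_s(M)}{R^*(M)}\leq
\begin{cases}
20 & \text{if } N\geq K,\\
2+3K/N & \text{if } N\geq 2K,\\
8 & \text{if } N<K \text{ and } M\geq2.
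\end{cases}
\]
Moreover, the following hold.
\begin{itemize}
\item If $N\geq2$ and $\frac{N(K-1)+1}{KL}\leq M\leq\frac NL$, then $R^*(M)=R_s(M)=\frac{N-LM}{N-1}$.
\item If $N>K$, then $R^*(1)=K$.
\item If $N=K$ and $L\geq2K/3$, then $D\leq R^*(1)\leq \frac{D}{1-2D/K}$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:gap}. In particular, the factors $6$ and $4$ of \cite{NaR} become $3.5$ and $3$, for every $L$ and against all schemes. An insecure counterpart of the exact segment, for $L=K-2$, is in \cite{VRJ}.

\begin{exmp}
Let $K=100$, $L=98$ and $M=1$. With $N=101$ files, the optimal rate is $100$. With $N=100$ files, the scheme of \cite{NaR} still has rate $100$, but the optimal rate lies between $2$ and $25/12$.
\end{exmp}

Theorem \ref{thm:gap} gives no general gap for $N<K$ and $M<2$. In that range even the threshold $M\geq1$ can fail.

\begin{prop}\label{prop:min}
If $L=2$ and $2^N$ divides $K$, then secure delivery is possible if and only if $M\geq1-2^{-N}$.
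\end{prop}
\begin{IEEEproof}
Put $b=2^N$. For necessity, let each user $k<b$ request $W_s$, where $2^{s-1}$ is the largest power of $2$ dividing $k$. Let $h_s$ be the maximum of $H(Z_B\mid X^{\bd},W_1,\dots,W_s)$ over the blocks of caches $B=\{i2^s+1,\dots,(i+1)2^s\}\subseteq[b]$. Then $h_0\leq M$. For $s\geq1$, such a block is the union of two blocks of the previous level, and it contains both caches of a user requesting $W_s$. By \eqref{dec} and \eqref{sec}, $1+h_s\leq2h_{s-1}$. Hence $1\geq 1-h_N\geq2^N(1-M)$.

For sufficiency, cut the files into $b$ equal layers. In layer $i$, each cache $j\not\equiv i\pmod b$ holds an independent key of size $1/b$, so $M=1-1/b$. By a one-time pad, the server can securely give a symbol $Y_j$ to the two readers of such a cache. In a fixed layer, relabel two successive keyless caches as $0$ and $b$, and let $w_0,\dots,w_{b-1}$ be the file parts requested by users $0,\dots,b-1$.

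Among the $b+1$ sums $\sigma_j=w_0\oplus\dots\oplus w_{j-1}$, $0\leq j\leq b$, two are equal as formal binary combinations of the $N$ files. Say $\sigma_u=\sigma_v$ with $u<v$. Set $Y_j=w_{j-1}$ for $0<j\leq u$, $Y_j=\sigma_j\oplus\sigma_u$ for $u<j<v$, and $Y_j=w_j$ for $v\leq j<b$. Users $k<u$ and $k\geq v$ read $w_k$ directly. For the others, $w_k=(\sigma_k\oplus\sigma_u)\oplus(\sigma_{k+1}\oplus\sigma_u)$, and each bracket is either zero or available to user $k$.
\end{IEEEproof}

The value $1-2^{-N}$ is also the optimal download per server in two-server private information retrieval, and the recursion above parallels the converse in \cite{SuJ}.

\section{Secure Multi-Access Coded Caching Scheme}\label{sec:scheme}
We describe the three constructions of Theorem \ref{thm:ach}, and then verify their security.

\subsection{Case 1 ($M=1$)}
As in \cite{NaR}, cache $k$ holds an independent key of size one, and the server sends $W_{d_k}$ padded with this key. The rate is $K$.

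\subsection{Case 2 ($M=M_m$)}
For $m=0$, store the library with a $(K,L)$ MDS code and send nothing. Now let $1\leq m\leq D$. Then $t\geq1$, and $\ell=K-m-(t-1)L$ satisfies $L\leq\ell<K$.

\emph{a) Placement Phase:} A \emph{pattern} is a partition of the cycle of users into $m$ holes, one marked arc of length $\ell$, and $t-1$ unmarked arcs of length $L$. There are $K\binom{m+t-1}{m}$ patterns. Cut each file $W_n$ into equal subfiles $W_{n,\pi}$, one for each pattern $\pi$.

Because of the marked arc, each orbit of patterns under rotation has $K$ elements. Fix a file, an orbit, and one arc followed through the rotations. Apply Lemma \ref{lem:window} with the length of this arc, taking $Y_j$ to be the subfile in whose pattern the arc ends at $j$. Do this for all files, orbits and arcs. User $k$ then knows $W_{n,\pi}$ whenever $k$ is not a hole of $\pi$. The arc lengths add up to $K-m$, so the data memory is $\frac{N(K-m)}{KL}$.

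Choose distinct $\alpha_1,\dots,\alpha_K\in\F_q$ and put $\lambda_j=\sum_{i=0}^{t+1}\alpha_j^iz_i$. Any $t+2$ or fewer of these forms are independent. The keys are $t$ independent uniform homogeneous polynomials $Q_1,\dots,Q_t$ of degree $m-1$ in $z_0,\dots,z_{t+1}$, whose coefficients are vectors of subfile size. Their total size is
\[
\frac{t\binom{m+t}{t+1}}{K\binom{m+t-1}{m}}=R_m.
\]
The server uses the cheaper of two key placements. It can store all the keys with a $(K,L)$ MDS code, which takes $R_m/L$ per cache. Or it can store in cache $k$ the residues of $Q_1,\dots,Q_t$ modulo $\lambda_k$. These are polynomials in $t+1$ variables, of total size $t\binom{m+t-1}{t}/\big(K\binom{m+t-1}{m}\big)=m/K$. In both cases user $k$ knows every $Q_h$ modulo $\lambda_k$, and the cheaper choice gives memory $M_m$.

\emph{b) Delivery Phase:} For $h\in[t]$, let $\Pi_{k,h}$ be the set of patterns with a hole at $k$ in which the marked arc is the $h$th arc after $k$. The server sends the coefficients of
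\[
X_h=Q_h+\sum_{k=1}^K\ \sum_{\pi\in\Pi_{k,h}}W_{d_k,\pi}\prod_{\substack{j\text{ a hole of }\pi\\ j\neq k}}\lambda_j,\qquad h\in[t].
\]
The rate is $R_m$.

User $k$ reduces $X_h$ modulo $\lambda_k$ and removes the key. Consider a term meant for another user, with pattern $\pi$. If $k$ is a hole of $\pi$, the term vanishes. If not, user $k$ knows the subfile and subtracts the term. Only the sum over $\Pi_{k,h}$ remains.

The patterns in $\Pi_{k,h}$ are exactly the tilings of the path $k+1,\dots,k+K-1$ with $m-1$ holes and a fixed sequence of $t$ arc lengths. Lemma \ref{lem:basis}, applied to the forms modulo $\lambda_k$, shows that their products are independent. So user $k$ recovers $W_{d_k,\pi}$ for all $\pi\in\Pi_{k,h}$ and all $h$. These are all of its missing subfiles.

\subsection{Case 3 ($M=N/K$)}
Here $L\geq2D$. Suppose first that $N=K$, so that $M=1$. The caches will hold a random solution of linear equations that involve the files. A broadcast of size at most $D$ then lets every user decode. It is secure if the matrix $C$ of Lemma \ref{lem:matrix} is invertible. When $C$ is singular, some files are requested by many users, and the private keys of those users can be spent on repairing the leak.

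Put
\begin{equation}\label{pdef}
p=\frac{2D^2}{L(L-D)}\in(0,1],\qquad\text{so that}\qquad p+\frac{2D}{K}(1-p)=\frac{p(L-D)}{D}.
\end{equation}
The identity follows from $1-p=\frac{K(L-2D)}{L(L-D)}$.

\emph{a) Placement Phase:} Write $W_n=(A_n,B_n)$, with parts of sizes $1-p$ and $p$. Let $A$ be the matrix with rows $A_1,\dots,A_K$. With $G$ and $P$ from Lemma \ref{lem:matrix}, the server draws a matrix $V$ uniformly from the solutions of
\[ PV=GA, \]
and stores row $j$ of $V$ in cache $j$. For each user $k$ it also draws an independent key $S_k$ of size $p$. It cuts $S_k$ into $L$ equal pieces and stores one in each cache of user $k$. The memory is $(1-p)+p=1$.

\emph{b) Delivery Phase:} Take $C$ and $\mathcal I$ from Lemma \ref{lem:matrix}. Put $\nu=\dim\ker C\leq|\mathcal I|$ and
\[ T=A-CV. \]
Since $C$ is admissible, user $k$ can compute row $d_k$ of $CV$. It therefore obtains $A_{d_k}$ once it learns $T$.

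We have $GT=0$, so the columns of $T$ lie in the $D$-dimensional space $\ker G$. Since $\ker C\subseteq\ker P$, the subspace $C(\ker P)$ of $\ker G$ has dimension $D-\nu$. Identify $\ker G$ with $\F_q^{D-\nu}\times\F_q^\nu$ so that this subspace is the first factor, and write $T=(T',T'')$ accordingly.

As $P$ is MDS, a vector in $\ker P$ that vanishes in $D$ positions is zero. So for each $j\in[K]$ there is a linear map $\kappa_j:\F_q^K\to\F_q^\nu$ that depends only on coordinates $j,\dots,j+D-1$ and is bijective on $\ker C$. Divide the column indices into $K$ equal \emph{slices}. The broadcast has three parts.
\begin{enumerate}
\item For each column in slice $j$, send that column of $(T',\,T''+\kappa_j(V))$.
\item For each $k$ with $d_k\notin\mathcal I$, send $B_{d_k}+S_k$.
\item Let $\mathcal J=\{k:d_k\in\mathcal I\}$. Form a message $Y$ from the parts $B_n$, $n\in\mathcal I$, and the $2D$ parity symbols of a systematic $(K+2D,K)$ MDS code applied to the slices of $T''$. Extend $Y$ by zeros to $|\mathcal J|(L-D)$ symbols of size $p/L$, and encode it with an MDS code of length $|\mathcal J|L$. Send each coded symbol padded with a different piece of the keys $S_k$, $k\in\mathcal J$.
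\end{enumerate}
The third part is empty if $\mathcal I=\emptyset$. The message $Y$ fits, because by \eqref{pdef} and $|\mathcal J|\geq|\mathcal I|L/D$ its size is
\[
|\mathcal I|p+\frac{2D}{K}\nu(1-p)\leq\frac{|\mathcal I|\,p(L-D)}{D}\leq|\mathcal J|(L-D)\frac pL.
\]

A user misses $D$ caches, so it reads at least $L-D$ pieces of every $S_k$. Hence every user decodes $Y$. A user can also compute $\kappa_j(V)$ unless $\{j,\dots,j+D-1\}$ meets the caches it misses, which happens for at most $2D-1$ values of $j$. The parities in $Y$ supply those slices of $T''$. Thus user $k$ learns $T$, and hence $A_{d_k}$. It obtains $B_{d_k}$ from the second part or from $Y$. The rate is
\[ (1-p)D+Kp=D+Lp=\frac{KD}{L-D}. \]

For $N>K$, cut every file into $K$ equal parts. Form $N$ libraries, the $i$th containing one part of each of $W_i,\dots,W_{i+K-1}$ (indices modulo $N$), so that each part is used once. Run an independent copy of the scheme on each library, assigning an arbitrary demand to any user whose file is absent from it. Memory and rate are both multiplied by $N/K$, which gives the stated pair.

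\medskip\noindent\emph{Proof of Secure Delivery}

We show that, given $\bW$, the broadcast is uniform on a set that does not depend on $\bW$. In Cases 1 and 2, every transmitted symbol is padded with its own independent key symbol.

In Case 3, given $\bW$, the columns of $V$ are independent and each is uniform on a coset of $\ker P$. In the first part of the broadcast, a column in slice $j$ is an affine function of the corresponding column of $V$. Its linear part on $\ker P$ is
\[ v\mapsto(-Cv,\ \kappa_j(v))\in\F_q^{D-\nu}\times\F_q^{\nu}. \]
This map is injective by the choice of $\kappa_j$, and $\dim\ker P=D$. So each transmitted column is uniform on $\F_q^D$, independently of the others. The other two parts are padded with the keys $S_k$, which are independent of $(\bW,V)$ and are used once. This proves \eqref{sec}.

Independent schemes run on disjoint parts of the files preserve \eqref{dec} and \eqref{sec}. This covers $N>K$ and memory sharing, and completes the proof of Theorem \ref{thm:ach}.\hfill$\blacksquare$

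\section{Conclusion}
We have determined the optimal rate of cyclic multi-access coded caching with secure delivery up to an absolute constant, for every $L$, whenever $N\geq K$ or $M\geq2$. The result holds against arbitrary schemes. The hardest range is the one in which $N$ and $L$ are close to $K$, where both the joint placement of Case 3 and the bound \eqref{convB} enter the proof. We have not optimized the constant $20$; for $L=1$ and $K\leq N<2K$, the constants of \cite{YaT} are smaller. For $N<K$ and $M<2$, we leave open the order of the optimal rate and the least feasible memory for general $L$.

\appendices
\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Both bounds define closed sets, so it is enough to consider an actual scheme. Write $Z^a=(Z_1,\dots,Z_a)$ and $W^s=(W_1,\dots,W_s)$. Put $n=\min\{K,N\}$, and let $X$ be the broadcast for a demand vector with $d_k=k$ for $k\leq n$. Then $(X,Z^{a_s})$ determines $W^s$ for each $s\leq n$.

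Every inequality we derive remains valid after a rotation of the caches and a permutation of the files, with $X$ changed accordingly. Once $X$ has been eliminated, we average over all these relabellings, and denote the averages by $\bar H$ and $\bar I$. Put
\[ u_s=\bar H(W_s\mid Z^{a_s},W^{s-1}). \]
Conditioning reduces entropy, so by symmetry $u_1\geq\dots\geq u_n\geq0$.

Decodability gives
\[ H(X\mid Z^{a_s},W^{s-1})=H(W_s\mid Z^{a_s},W^{s-1})+H(X\mid Z^{a_s},W^s). \]
The last term is at least $H(X\mid Z^{a_{s+1}},W^s)$. Iterating and averaging,
\begin{equation}\label{sumu}
R\geq u_1+\dots+u_n.
\end{equation}
Security gives
\begin{equation}\label{secstep}
N=H(\bW\mid X)\leq H(Z^{a_s}\mid X)+H(\bW\mid Z^{a_s},W^s).
\end{equation}
The first term on the right is at most $a_sM$, and the average of the second is at most $(N-s)u_s$. Hence $(N-s)u_s\geq(N-a_sM)^+$. Together with \eqref{sumu}, this proves \eqref{convA}.

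Now let $N\geq K$. We bound the first term of \eqref{secstep} more carefully for $s=K$. For $i\leq D$ we have $a_i=L+i-1$, so the chain rule and decodability give
\begin{equation}\label{chain}
H(Z^K\mid X)\leq LM+\sum_{i=1}^DH(Z_{a_i+1}\mid Z^{a_i},W^i).
\end{equation}
By rotation symmetry, $\bar H(Z_{a+1}\mid Z^a,W^i)$ is non-increasing in $a$ for $0\leq a<K$. Also $H(W^i\mid Z^{a_i})\leq H(X)\leq R$, so $\bar I(W^i;Z^{a_i})\geq(i-R)^+$. Therefore
\[
\bar H(Z_{a_i+1}\mid Z^{a_i},W^i)\leq\frac{\bar H(Z^{a_i}\mid W^i)}{a_i}\leq M-\frac{\bar I(W^i;Z^{a_i})}{a_i}\leq M-\frac{(i-R)^+}{K}.
\]
Substituting \eqref{chain} into \eqref{secstep} and averaging, we obtain
\[ N\leq KM-\frac1K\sum_{i=1}^D(i-R)^++(N-K)u_K. \]
Finally $u_K\leq R/K$ by \eqref{sumu}, and \eqref{convB} follows.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
The first term of \eqref{convA} gives $R^*(M)\geq\frac{N-LM}{N-1}$. This line passes through $(M_0,R_0)=(N/L,0)$ and $(M_1,R_1)=\big(\frac{N(K-1)+1}{KL},\frac1K\big)$, which proves the exact segment. At $M=1$, \eqref{convB} gives $R\geq K$ if $N>K$, and $R\geq D$ if $N=K$. Theorem \ref{thm:ach} supplies the corresponding upper bounds. It remains to bound the ratio.

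Put
\[ x=N-LM,\qquad e=\frac xM,\qquad y=\frac KN,\qquad \delta=\frac DK, \]
and let $c$ and $c'$ be the smaller and the larger of $L$ and $(D+1)/2$. Note that $c\leq K/2$ and $c\leq(K+1)/3$.

Suppose $\max\{1,N/K\}\leq M<N/L$. Then $0<e\leq\min\{D,N-1\}$, and the first $\lceil e\rceil$ terms of \eqref{convA} give
\begin{equation}\label{quad}
R^*(M)\geq\frac{M}{N-1}\sum_{j=0}^{\lceil e\rceil-1}(e-j)\geq\frac{x(e+1)}{2(N-1)}.
\end{equation}
Indeed, the sum equals $\frac12\big(e(e+1)+f(1-f)\big)$ with $f=\lceil e\rceil-e$.

We divide the memory range at the corner point $m=D$, where $t=1$ and
\[
R_D=\frac{D(D+1)}{2K},\qquad M_D=\frac{N+\eta}{K},\qquad \eta=\frac{Dc}{L}=\frac{KR_D}{c'}.
\]

\subsection{The range $M\geq M_D$}
Assume $N\geq K$ or $M\geq2$. In either case $N>L\geq c$ and $M\geq1$. For an integer $0\leq j\leq D$ we have $R_j\leq\frac{j(j+1)}{2K}$. So the key memory at this corner point is at most $\frac{jc}{KL}$, and
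\[ N-LM_j\geq \frac jK(N-c), \]
with equality for $j=D$.

Define the real number $m=Kx/(N-c)\in(0,D]$, and put $t=\lfloor(K-m)/L\rfloor\geq1$. Share memory between $j=\lfloor m\rfloor$ and $j=\lceil m\rceil$ so that the mean of $j$ is $m$. This uses memory at most $M$. Both values of $j$ are at most the integer $K-tL$, so both corner points have at least $t$ arcs. Hence
\[ R_j\leq\frac jK\Big(1+\frac{j-1}{t+1}\Big)\leq\frac jK(1+v),\qquad\text{where } v=\frac{m}{t+1}. \]
It follows that $R_s(M)\leq x(1+v)/(N-c)$.

Next, $(N-c)(t+1)\geq(N-c)(K-m)/L=K(M-c/L)\geq K(M-1)$, and $t+1\geq2$. So
\[
\frac ve=\frac{KM}{(N-c)(t+1)}\leq\min\Big\{1+\frac{K}{2(N-c)},\ \frac{M}{M-1}\Big\}.
\]
The right side is at least $1$, so it also bounds $(1+v)/(1+e)$. With \eqref{quad},
\begin{equation}\label{high}
\frac{R_s(M)}{R^*(M)}\leq2\,\frac{N-1}{N-c}\,\min\Big\{1+\frac{K}{2(N-c)},\ \frac{M}{M-1}\Big\}.
\end{equation}

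If $N<K$ and $M\geq2$, then $M_D\leq(N+D)/K<2$, so this range covers every $M$ in question. Also $c\leq L<N/2$, and \eqref{high} is at most $8$.

If $N\geq K$, then $\frac{c-1}{N-1}\leq\frac y3$ and $c\leq K/2$. So \eqref{high} is at most
\[ \frac{2}{(1-y/3)(1-y/2)}. \]
This convex function equals $2$, $3.2$ and $6$ at $y=0$, $\frac12$ and $1$. It is therefore at most $2+3y$ for $y\leq\frac12$, and at most $6$ for $y\leq1$.

\subsection{The range $1\leq M\leq M_D$ when $N\geq2K$}
For any $N\geq K$, put $E=N-K$ and $\Delta=R_s(N/K)-R_D$. By \eqref{quad}, $\Delta\geq0$. Sharing memory between $(1,K)$ and $(M_D,R_D)$ gives
\begin{equation}\label{Delta}
\Delta\leq\frac{(K-R_D)\,\eta}{E+\eta}.
\end{equation}

Now let $y\leq\frac12$. By \eqref{convA}, the affine function $\Lambda_n(M)=\sum_{s=1}^n(1-a_sM/N)$ is a lower bound on $R^*(M)$ for each $n\leq K$. We use $\Lambda_K$ on $[1,N/K]$ and $\Lambda_D$ on $[N/K,M_D]$. Since $R_s$ is convex, it suffices to compare at the endpoints.
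\begin{itemize}
\item At $M=1$ we have $\Lambda_K\geq K/2$, so the ratio is at most $2$.
\item At $M=N/K$ we have $\Lambda_K=\Lambda_D=R_D$. From $(\delta-\frac23)^2\geq0$ we get
\[ K-R_D\leq K(1-\tfrac12\delta^2)\leq\tfrac{11}9L+\tfrac59D\leq\tfrac73c'. \]
By \eqref{Delta}, the ratio $1+\Delta/R_D$ is at most $1+\frac{7y}{3(1-y)}$.
\item At $M=M_D$ we use $\sum_{s\leq D}a_s\leq\frac12(K^2-L^2)\leq\frac43Kc'$. The last step follows from $c'\geq D/2$ if $L\leq K/3$, and from $c'\geq L$ otherwise. Since $M_D-N/K=R_D/c'$, we get $\Lambda_D\geq(1-\frac43y)R_D$. The ratio is at most $1/(1-\frac43y)$.
\end{itemize}
Each of the three bounds is convex in $y$, and is at most $2+3y$ at $y=0$ and at $y=\frac12$. This proves the factor $2+3K/N$.

\subsection{The range $1\leq M\leq M_D$ for all $N\geq K$}
\emph{Step 1: a lower bound in terms of $R_D$.} We claim that $R_D\leq\beta R^*(M)$ on this range, where
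\[
\beta=\frac{1+\delta^2/(2-2\delta)}{(1-\delta/2)^2}\quad\text{if }\delta<\tfrac23,\qquad\qquad \beta=\frac{15}{4}\quad\text{if }\delta\geq\tfrac23.
\]
This $\beta$ is continuous and non-decreasing in $\delta$. As $R^*$ is non-increasing, we may take $M=M_D$. There $x=D(N-c)/K$, and \eqref{quad} reads
\[
\frac{R^*(M_D)}{R_D}\geq\frac{N-c}{N-1}\cdot\frac{e+1}{D+1},\qquad e=\frac{D(N-c)}{N+Dc/L}.
\]
If $\delta\geq\frac23$, then $c=L$. The first factor is at least $\delta$, and the second is at least $e/D\geq\delta/(1+\delta)$. Their product is at least $4/15$.

If $\delta<\frac23$, then $c=(D+1)/2$. The first factor is $1-\frac{D-1}{2(N-1)}\geq1-\delta/2$. The second is
\[
\frac{N-\frac D2+\frac{D}{2L}}{N+\frac{D^2}{2L}+\frac{D}{2L}}\geq\frac{K-\frac D2}{K+\frac{D^2}{2L}}=\frac{1-\delta/2}{1+\delta^2/(2-2\delta)}.
\]
This proves the claim.

\emph{Step 2: using \eqref{convB}.} Put $\gamma=\Delta/(D+1)$. For $N/K\leq M\leq M_D$, write $KM-N=(1-\phi)\eta$ with $0\leq\phi\leq1$. By convexity, $R_s(M)\leq R_D+\phi\Delta$. Since $\sum_{i\leq D}i=KR_D$ and $\eta\leq KR_D/L$, inequality \eqref{convB} gives
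\[
(E+D)R^*(M)\geq KR_D-K(1-\phi)\eta\geq\frac{K^2R_D}{L}(\phi-\delta).
\]
We have $D\Delta=2\gamma KR_D$ by definition, and $E\Delta\leq K^2R_D/L$ by \eqref{Delta}. Hence
\[
\phi\Delta\leq\delta\Delta+\frac{L(E+D)\Delta}{K^2R_D}R^*(M)\leq2\gamma R_D+\big(1+2\gamma(1-\delta)\big)R^*(M).
\]
With Step 1, the ratio on $[N/K,M_D]$ is at most $\beta(1+2\gamma)+2\gamma(1-\delta)+1$.

For $1\leq M<N/K$, put $\theta=(N-KM)/E$. Memory sharing gives $R_s(M)\leq\theta K+R_s(N/K)$, and \eqref{convB} gives $\theta K\leq R^*(M)$. Since $R^*(N/K)\leq R^*(M)$, the bound on the ratio grows by at most $1$. So on all of $[1,M_D]$,
\begin{equation}\label{final}
\frac{R_s(M)}{R^*(M)}\leq\beta(1+2\gamma)+2\gamma(1-\delta)+2.
\end{equation}

\emph{Step 3: bounding $\gamma$.} By \eqref{Delta}, we always have $\gamma\leq(K-R_D)/D\leq1/\delta-\delta/2$.

For $\delta\leq\frac13$, Case 3 gives $\Delta\leq ND/(L-D)\leq3DN/K$, so $\gamma\leq3+3E/K$. The bound $E\Delta\leq K^2R_D/L$ says that $\gamma E/K\leq D/(2L)$. Either $\gamma\leq3$ or $3E/K\leq D/(2L)$, and in both cases $\gamma\leq3+D/(2L)$. Thus $\gamma\leq3.25$ and $\gamma(1-\delta)\leq3(1-\delta)+\delta/2\leq3$.

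The table lists the resulting upper bounds. In each row $\beta$ is bounded at the right end of the interval. In the last three rows $\gamma$ and $1-\delta$ are bounded at the left end.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\delta$ & $\beta$ & $\gamma$ & $\gamma(1-\delta)$ & right side of \eqref{final}\\ \hline
$(0,1/3]$ & $1.56$ & $3.25$ & $3$ & $19.7$\\
$[1/3,0.45]$ & $2$ & $2.84$ & $1.9$ & $19.2$\\
$[0.45,0.6]$ & $3$ & $2$ & $1.1$ & $19.2$\\
$[0.6,1)$ & $3.75$ & $1.4$ & $0.56$ & $17.4$\\ \hline
\end{tabular}
\end{center}
Every entry in the last column is below $20$, which proves Theorem \ref{thm:gap}.\hfill$\blacksquare$

\section{Comparison with the Earlier Trade-off}\label{app:cmp}
Let $N\geq K$. Apart from $(1,K)$ and $(N/L,0)$, the corner points of \cite[Theorem 1]{NaR} are indexed by integers $t\geq1$ with $m=K-tL\geq1$. Each has data memory $tN/K$ and rate $m^2/K$. Put $g=\gcd(t,K)$ and $u=m/g$, which is an integer. The key memory is $\frac{m^2}{KL}$ if $g=1$, and $\frac mK\cdot\frac{2u}{L+1}$ if $g>1$.

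The pair $(M_m,R_m)$ has the same data memory, and $R_m\leq m^2/K$. Its key memory is at most $R_m/L$, which settles $g=1$. Since $t\geq g$, its key memory is also at most
\[ \frac mK\min\Big\{1,\ \frac{g(u+1)}{(g+1)L}\Big\}. \]
This is at most $\frac mK\cdot\frac{2u}{L+1}$ if $2u\geq L+1$, or if $u\geq2$ and $L\geq3$, or if $u=1$ and $g\leq L$.

The only remaining case is $u=1$ and $g>L\geq2$. There $m=g\geq3$, $K\geq3g$ and $m+1\leq D$, and we use the next corner point. It has $t-1$ arcs, so
\[
R_{m+1}\leq\frac{2(g+1)}{K}\leq\min\Big\{1,\frac{m^2}{K}\Big\},\qquad M_{m+1}\leq\frac{tN}{K}-\frac{N}{KL}+\frac1L\leq\frac{tN}{K}.
\]
Thus each corner point of \cite{NaR} is matched or improved in both coordinates by a pair in Theorem \ref{thm:ach}.\hfill$\blacksquare$

\end{document}
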